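\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wm}{w_{\min}}

\title{The optimal stochastic safety radius for tree reconstruction from sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evolutionary trees are inferred from sequences of finite length, and the shortest edge of a tree dictates how long these sequences must be. When all edges are shorter than the Kesten--Stigum bound, the number of sites needed is known to grow logarithmically with the number $n$ of taxa. Here we find the exact leading constant for the two-state symmetric model, in the regime where the shortest interior edge length $w$ is $O((\log n)^{-2})$. Reconstruction has a sharp threshold at $(8/J)\log n/w^2$ sites, where $J$ is a Fisher information determined by the upper bound on edge lengths. Above the threshold a polynomial-time algorithm recovers every tree, and below it every method fails on some trees. We also find the threshold for distance-based methods on long sequences, in closed form. For this model, that answers a question of Gascuel and Steel on the stochastic safety radius under correlated errors. The best distance-based method needs strictly more sites than the best method overall, by a factor that tends to four when all edges are short and to one at the Kesten--Stigum bound.
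\end{abstract}

\section{Introduction}

The history of a group of species is usually estimated from an alignment of their genetic sequences, either directly or through a matrix of pairwise distances. Short interior edges are the main obstacle, since few sites change along them. A basic question is how many sites are needed to get all these edges right, and how many more are needed if only the distances are kept.

Gascuel and Steel \cite{GS} gave a way to ask such questions at the level of constants. They perturbed each distance of an $n$-taxon tree by an independent normal error of variance $c^2/\log n$. The \emph{limiting stochastic safety radius} of a method is then the largest ratio of $c$ to the shortest interior edge length that the method tolerates as $n$ grows. It is a probabilistic counterpart of Atteson's safety radius \cite{Att}, and they proved that its best value lies between $1/\sqrt2$ and $1$ (see \cite{Xi} for five taxa). Errors that come from sequences are not independent: they grow with path length and are correlated along shared edges. Gascuel and Steel closed their paper by asking about the radius under errors of this kind.

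In this paper we determine the optimal radius when the errors come from the two-state symmetric model of sequence evolution. Theorem~\ref{main} does this for arbitrary methods, and so gives a sharp threshold for the sequence length. Theorem~\ref{dist} does it for distance-based methods on long sequences, and for the corresponding model of correlated normal errors. Proposition~\ref{compare} compares the two answers.

\subsection{Classical bounds on sequence length}

Let $T$ be a binary phylogenetic $X$-tree with $n=|X|$ leaves and positive edge lengths $w(e)$. Write $d$ for the path metric on its vertices and $\wm$ for the shortest interior edge length. In the two-state symmetric (Cavender--Farris--Neyman) model, a site assigns a state $\xi_u=\pm1$ to each vertex $u$. One vertex receives a uniform state, and the state changes independently on each edge $e$ with probability $(1-e^{-w(e)})/2$. Thus $\EE\,\xi_u\xi_{u'}=e^{-d(u,u')}$. The data are the leaf states at $k$ independent sites. Throughout, all edge lengths are at most a constant $g$, and
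\[
\theta=e^{-g},\qquad g^*=\tfrac12\log2 .
\]
The value $g^*$, at which $2\theta^2=1$, is the Kesten--Stigum bound.

For fixed $\wm$, polynomially many sites always suffice \cite{ESSW}, and for $g>g^*$ they are needed \cite{Mos04}. Steel conjectured that $O(\log n)$ sites suffice when $g<g^*$. Mossel \cite{Mos04} proved this for balanced trees, and Daskalakis, Mossel and Roch \cite{DMR} proved it for general trees with discretised edge lengths (see \cite{MHR} for a faster algorithm). Roch \cite{Roch} obtained the same order with a distance-based method, and Roch and Sly \cite{RS} with maximum likelihood. An inverse-square dependence on $\wm$ is unavoidable \cite{SS}. Sharper large-sample approximations are available for a fixed small tree \cite{Sus}. To our knowledge, none of this work identifies the leading constant as $n$ grows.

\section{Stochastic safety radius for sequence data}

Let $\hat C_{xy}$ be the average of $\xi_x\xi_y$ over the sites. Its mean is $C_{xy}=e^{-d(x,y)}$, and the usual distance estimate is $\delta(x,y)=-\log\hat C_{xy}$. A method is \emph{distance-based} if it sees only $\hat C$, or equivalently the Hamming distances. For large $k$, the errors $\epsilon_{xy}=\delta(x,y)-d(x,y)$ are approximately normal with mean zero and
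\begin{equation}\label{cov}
\operatorname{Cov}(\epsilon_{xy},\epsilon_{x'y'})=\frac{e^{2a}-1}{k},
\end{equation}
where $a$ is the length shared by the two paths \cite{Bul}. In the \emph{GLS errors model} (for generalised least squares) the errors are exactly normal with this covariance, and we put $\hat C=e^{-\delta}$.

The quantity $1/k$ plays the part of the variance $c^2/\log n$ in \cite{GS}. We therefore set $c=\sqrt{\log n/k}$, where $k=k(n)$.

\medskip
\noindent{\bf Definition [Optimal stochastic safety radius]} For $s>0$, let $\cT_n(s)$ be the set of weighted binary trees on $n$ leaves with all edge lengths at most $g$ and
\[
\wm\ge f:=\frac cs=\frac1s\sqrt{\frac{\log n}{k}} .
\]
A method, possibly randomised, is \emph{$s$-safe} if its probability of returning $T$ tends to 1 uniformly over $\cT_n(s)$. The \emph{optimal radius} of a class of methods is the supremum of the $s$ for which the class contains an $s$-safe method.
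\medskip

Constants in $O(\cdot)$ may depend on $g$, $s$ and other fixed parameters, but never on $n$, $k$ or the tree. Running times count arithmetic operations.

\subsection{Example: the four-taxon case}

Consider four branches with topology $12|34$. Branches 1 and 2 meet at $p$, branches 3 and 4 meet at $p'$, and $d(p,p')=t$. Each branch gives an observation of the state $\xi$ at the vertex where it attaches, which we summarise by the posterior mean $Z$ of $\xi$. If $Z$ has the symmetric law $\nu$, then its law given $\xi$ is $(1+\xi z)\nu(dz)$. We call this the \emph{channel} $W_\nu$, and we assume that $\nu$ is supported in $[-\theta,\theta]$. Define
\begin{equation}\label{LF}
L=\frac12\prod_{i=1}^4(1+Z_i)+\frac12\prod_{i=1}^4(1-Z_i),\qquad
F=\frac{(Z_1-Z_4)(Z_2-Z_3)}{L},\qquad
J(\nu)=\int F^2L\,d\nu^{\otimes4}.
\end{equation}
Since $L\ge(1-\theta)^4$, the function $F$ is bounded and $J$ is continuous under weak convergence.

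If all four channels are $W_\nu$, then summing over $\xi_p$ and $\xi_{p'}$ shows that $(Z_1,\dots,Z_4)$ has density
\begin{equation}\label{dens}
L-(1-e^{-t})(Z_1+Z_2)(Z_3+Z_4)
\end{equation}
with respect to $\nu^{\otimes4}$. Moreover,
\begin{equation}\label{diff}
(Z_1+Z_3)(Z_2+Z_4)-(Z_1+Z_2)(Z_3+Z_4)=FL .
\end{equation}
So $F$ is the difference between the scores, at $t=0$, of the topologies $12|34$ and $13|24$. Its variance at $t=0$ is $J(\nu)$. Exchanging $Z_2$ and $Z_3$ reverses the sign of $F$, and so \eqref{dens} and \eqref{diff} give
\begin{equation}\label{mean}
\EE F=\tfrac12(1-e^{-t})J(\nu).
\end{equation}

The \emph{weighted four-point rule} selects the topology $ij|lm$ that maximises the sum over sites of $(Z_iZ_j+Z_lZ_m)/L$. The next lemma shows that errors in the channels of the same order as $t$ do not affect its exponent.

\begin{lemma}\label{four}
Suppose that $J(\nu)$ is bounded away from $0$. Let $Z_1,\dots,Z_4\in[-\theta,\theta]$ be the outputs of independent channels with inputs $\xi_p,\xi_p,\xi_{p'},\xi_{p'}$. Suppose that, for either input, each channel is within total variation distance $O(t)$ of $W_\nu$. Then, as $t\to0$, the weighted four-point rule on $k$ sites errs with probability at most $2\exp\{-(1-O(t))\,kt^2J(\nu)/8\}$.
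\end{lemma}

\begin{proof}
The rule prefers $12|34$ to $13|24$ when the sum of $F$ over the sites is positive. Let $A$ and $B$ be the means of $F$ given $\xi_p=\xi_{p'}$ and given $\xi_p\ne\xi_{p'}$, so that $\EE F=A+\frac12(1-e^{-t})(B-A)$. For the exact channels, $A=0$, and $B=J(\nu)$ by \eqref{mean}. Hence $B=J(\nu)+O(t)$ here.

To bound $A$, fix the common input and let $\nu_1,\dots,\nu_4$ be the output laws. Write $F[\nu_1,\nu_2,\nu_3,\nu_4]$ for the integral of $F$ against their product. It is multilinear, and it vanishes when its first and fourth arguments agree, or its second and third. Therefore
\[
F[\nu_1,\nu_2,\nu_3,\nu_4]=F[\nu_1-\nu_4,\nu_2-\nu_3,\nu_3,\nu_4]=O(t^2).
\]
Thus $\EE F=tJ(\nu)/2+O(t^2)$, while $\EE F^2=J(\nu)+O(t)$. Bernstein's inequality bounds the probability that the sum is not positive. The comparison with $14|23$ is the same.
\end{proof}

\subsection{Larger values of $n$}

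In a large tree the four branches are subtrees. A \emph{planted tree of depth $h$} is a complete binary tree with one extra edge above its root, so that every leaf is $h$ edges from the top. All its edges have length $g$. For $0<b\le1$, suppose that each leaf state is seen through an independent sign change with correlation $b$. Let $\mu_h^b$ be the law of the posterior mean of the top state. Then $\mu_1^b$ is uniform on $\pm b\theta$, and $\mu_{h+1}^b$ is the law of
\begin{equation}\label{rec}
\theta\,\frac{Z_1+Z_2}{1+Z_1Z_2}\quad\text{under the measure}\quad(1+z_1z_2)\,\mu_h^b(dz_1)\,\mu_h^b(dz_2).
\end{equation}
By reverse martingale convergence, $\mu_h^1$ tends weakly to a law $\mu$, which is a fixed point of \eqref{rec}. We use two published facts.
\begin{itemize}
\item The law $\mu$ is the point mass at $0$ if and only if $g\ge g^*$ \cite{BRZ,EKPS}.
\item If $g<g^*$, then $\mu_h^b$ tends weakly to $\mu$ for every $b\in(0,1]$. This follows from the theorem of Yu and Polyanskiy \cite{YP} that the recursion converges to the same fixed point from every non-trivial symmetric channel.
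\end{itemize}
Put $J=J(\mu)$. It depends only on $g$, and it is positive exactly when $g<g^*$.

\section{Theoretical results}

\begin{theorem}\label{main}
Suppose that $k\ge(\log n)^5$. The optimal radius over all methods is
\[
r(g)=\sqrt{J/8}.
\]
More precisely:
\begin{enumerate}
\item[(i)] If $s<r(g)$, there is an $s$-safe method that runs in time polynomial in $n$ and $k$.
\item[(ii)] If $s>r(g)$, then for every method the smallest success probability over $\cT_n(s)$ tends to $0$.
\end{enumerate}
\end{theorem}

Equivalently, let $g<g^*$ and $f=o((\log n)^{-2})$ or $f=\Theta((\log n)^{-2-\gamma})$ with $\gamma\ge0$ and a small enough implied constant. Then the number of sites that is necessary and sufficient to recover all trees with $\wm\ge f$ is $(8/J+o(1))\log n/f^2$.

We first construct the method, in three steps. A vanishing fraction of the sites is used to find all but the very short edges. The remaining uncertainty is then reduced to $O(n\log n)$ quartets, and each of these is decided by Lemma~\ref{four}. A rough estimate followed by optimal local tests is a familiar plan in community detection \cite{ABH,MNS}. We then prove the upper bound (ii) on the radius.

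\subsection{Finding the long edges}

The published logarithmic-length algorithms cannot serve as the first step, since their guarantees require enough sites to resolve the shortest edge with an unspecified constant to spare. We need an algorithm that passes over edges it cannot resolve. It uses linear estimates of ancestral states, as in \cite{EKPS,Roch}.

A \emph{clade} is the set $A$ of leaves on one side of an edge, called its \emph{stem}. Its \emph{root} $r_A$ is the end of the stem on the side of $A$. A clade with more than one leaf is the union of two \emph{children}. A \emph{probe} is a non-zero combination $Y=\sum_{x\in X}y_x\xi_x$ with all $y_x\ge0$, and its \emph{support} is $\{x:y_x>0\}$. Put
\[
\|Y\|^2=\EE Y^2,\qquad \rho(Y,Y')=\frac{\EE\,YY'}{\|Y\|\|Y'\|},\qquad \kappa(Y,p)=\frac{\EE\,Y\xi_p}{\|Y\|}.
\]
We call $\kappa(Y,p)\in(0,1]$ the \emph{strength} of $Y$ at the vertex $p$. The triangle inequality for $d$ gives
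\begin{equation}\label{tri}
\rho(Y,Y')\ge\kappa(Y,p)\,e^{-d(p,q)}\,\kappa(Y',q).
\end{equation}
Equality holds if every path from the support of $Y$ to the support of $Y'$ visits $p$ and then $q$.

The mean of a product of $2m$ leaf states equals $\prod e^{-d(x,x')}$ over a pairing of the leaves whose paths are edge-disjoint. So it is at most the sum of such products over all pairings, and hence $\EE Y^{2m}\le(2m-1)!!\,\|Y\|^{2m}$. (This is a case of Newman's inequality \cite{New}.) Thus probes are sub-Gaussian, and Bernstein's inequality applies to their products.

Set $\eta=(\log n)^{-5/4}$. To \emph{measure} a list of probes means to estimate all their norms with relative error at most $\eta$, and all their correlations $\rho$ with error at most $\eta$. A list of polynomial size can be measured from $O(\eta^{-2}\log n)$ fresh sites, with failure probability at most $1/n$.

The following lemma is a form of the split-extension argument for distorted metrics \cite{Mos07,DMR2}.

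\begin{lemma}\label{split}
Let $\Lambda$ be a finite family of vertices of $T$, with repetitions allowed. Let $\tau\le1/2$, and suppose that $|\hat d-d|\le\tau$ for each pair in $\Lambda$ with $\min(\hat d,d)\le10$. Join two members if $\hat d\le2$, and let $K$ be a component of the resulting graph. From $\hat d$ one can compute, in polynomial time, a list of bipartitions of $K$ such that:
\begin{enumerate}
\item[(a)] each is induced by an edge of $T$;
\item[(b)] every edge of length at least $7\tau$ that separates members of $K$ is represented.
\end{enumerate}
\end{lemma}

\begin{proof}
For each joined pair $u,u'\in K$, let $B=\{z\in K:\hat d(u,z)\le6\}$. A member $z$ of $B$ projects onto the path $[u,u']$ at distance $\frac12(d(u,z)+d(u,u')-d(u',z))$ from $u$, and we can estimate this position to within $3\tau/2$. Sort the estimates. At each gap larger than $3\tau$, the two resulting groups lie on opposite sides of some point $o$ of $[u,u']$ that is interior to an edge of $T$.

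If a joined pair is separated by $o$, then both its members are within $4+2\tau$ of $u$, and so they lie in $B$. Hence a shortest path in the graph from $z\in K\setminus B$ to $B$ does not cross $o$. Put $z$ in the group in which this path ends. The result is the bipartition of $K$ at $o$, which gives (a).

An edge as in (b) separates some joined pair $u,u'$. All projections are vertices, so this edge produces a gap of at least $4\tau$ in the estimates for that pair.
\end{proof}

\begin{proposition}\label{coarse}
Let $g<g^*$ and $0<\alpha<\sqrt{2-\theta^{-2}}$. There is a polynomial-time algorithm that makes $O(\log n)$ measurements, and so uses $O((\log n)^{9/2})$ sites, with the following property. If $n$ is large and all measurements are accurate, it returns:
\begin{enumerate}
\item[(a)] a tree $T^\circ$ obtained from $T$ by contracting some interior edges, each shorter than a number $\lambda=\Theta(\eta)$;
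\item[(b)] a measured list of probes such that every clade $A$ contains the support of one with strength at least $\alpha$ at $r_A$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $g'\in(g,g^*)$ with $\alpha^2<2-e^{2g'}$, and put $\beta=\alpha^2/4$.

\smallskip\noindent\emph{Landmarks.}
A \emph{landmark} at an interior vertex $p$ is a triple $(Y_1,Y_2,Y_3)$ of probes that are supported in the three different components of $T-p$ and have pairwise correlations at least $\beta/2$. A leaf $x$ has the landmark $(\xi_x,\xi_x,\xi_x)$. In both cases the strengths $\kappa_i=\kappa(Y_i,p)$ satisfy
\[
\kappa_1^2=\frac{\rho(Y_1,Y_2)\,\rho(Y_1,Y_3)}{\rho(Y_2,Y_3)},\qquad\kappa_1\ge\beta/2,
\]
and similarly for $\kappa_2$ and $\kappa_3$. For landmarks $(Y_i)$ at $p$ and $(Y_j')$ at $q$ we have
\begin{equation}\label{land}
e^{-d(p,q)}=\min_{i,j}\frac{\rho(Y_i,Y'_j)}{\kappa_i\kappa'_j}.
\end{equation}
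Indeed, \eqref{tri} shows that no ratio is smaller than the left side. If $p\ne q$, equality holds when $Y_i$ points away from $q$ and $Y'_j$ points away from $p$. If $p=q$ is interior, it holds when they lie in different components, and the case of a single leaf is trivial. The algorithm does not need to know which pair is the right one.

By \eqref{land}, a measurement gives distances between landmarks that satisfy the hypothesis of Lemma~\ref{split}, with $\tau$ a constant multiple of $\eta$. Put
\[
\lambda=7\tau,\qquad \ell=\lambda\log_2n=O((\log n)^{-1/4}).
\]

\smallskip\noindent\emph{The algorithm.}
We keep a list $\cY$ of probes and a list of landmarks, and never delete from either. Initially they hold the leaf states and the leaf landmarks. A round has four steps.
\begin{enumerate}
\item The \emph{candidates} are the members of $\cY$ and the sums $Y/\|Y\|+Y'/\|Y'\|$ for $Y,Y'\in\cY$, formed with the norms measured earlier. Measure the candidates.
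\item Apply Lemma~\ref{split} to the landmarks. The leaves in one component form a \emph{piece}. For each piece, list the bipartitions into non-empty parts obtained by restriction, together with those that split off a single leaf.
\item For each listed bipartition, find the two candidates, one supported on each side, with the largest measured correlation. Add both to $\cY$.
\item Add a triple from $\cY$ as a landmark if its supports lie in one piece, each support is separated from the other two by a listed bipartition, and its measured correlations are at least $\beta$.
\end{enumerate}
Every listed bipartition is induced by an edge of $T$. So Step 3 adds at most $4n$ probes, and all lists have polynomial size. The triples in Step 4 really are landmarks. To see this, pick a leaf $x_i$ from each support and let $p$ be the median of the three. The edge that separates the $i$th support from the others lies on the path $[x_i,p]$, so this support lies in the component of $T-p$ containing $x_i$.

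\smallskip\noindent\emph{Gaining strength.}
Call a clade \emph{long} if it is a single leaf or its stem has length at least $\lambda$. If $A$ is not a leaf, then each child of $A$ contains a long clade whose root is within $g+\ell\le g'$ of $r_A$. To find it, start at that child and pass to the smaller child until a long clade is reached. At most $\log_2n$ short stems are crossed.

Say that $A$ \emph{carries} $a$ if some member of $\cY$ is supported in $A$ and has strength at least $a$ at $r_A$. Two probes of norm 1 in different children of $A$, with strengths $a_1$ and $a_2$ at $r_A$, have a sum of strength $(a_1+a_2)/\sqrt{2+2a_1a_2}$. This expression increases in both variables on $[0,1]$. Hence, if the two long clades just found carry $a$, some candidate supported in $A$ has strength at least
\begin{equation}\label{phi}
\varphi(a)-O(\eta),\qquad\text{where}\quad\varphi(a)=ae^{-g'}\sqrt{\frac{2}{1+a^2e^{-2g'}}}.
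\end{equation}
By the choice of $g'$, we have $\varphi(a)>a$ for $0<a\le\alpha$.

\smallskip\noindent\emph{Induction on size.}
Let $S_j$ be the statement that, for every clade $D$ with $|D|\le2^j$, there is a landmark within $g$ of $r_D$ and every long clade $A\subsetneq D$ carries $\alpha$. Initially $S_0$ holds. We show that once $S_j$ holds, $S_{j+1}$ holds a bounded number of rounds later. Fix a clade $D$ with $|D|\le2^{j+1}$.

Each clade $A\subseteq D$ is a leaf or has a child of size at most $2^j$. This has two consequences. First, $r_A$ is within $2g$ of a landmark. Adjacent vertices below $r_D$ therefore have landmarks within $5g<2-\tau$ of each other, so from now on $D$ lies in a single piece $P$. Second, $A$ carries $a_0=\alpha e^{-g-g'}$. This is because the small child is a leaf, or properly contains a long clade within $g'$ of its root.

Suppose that all long clades $A\subsetneq D$ carry some $a\in[a_0,\alpha]$, and consider one that is not a leaf. The bipartition $A\,|\,P\setminus A$ is listed. For candidates $Y$ and $Y'$ on its two sides, $\rho(Y,Y')=\kappa(Y,r_A)\kappa(Y',r_A)$. The sibling of $A$ in $D$ supplies a $Y'$ with $\kappa(Y',r_A)\ge a_0e^{-2g}$. So the probe that Step 3 selects in $A$ has strength within $O(\eta)$ of the best candidate. By \eqref{phi}, $A$ carries $\varphi(a)-O(\eta)$ after this round. Since $\varphi(a)-a$ is bounded below by a positive constant on $[a_0,\alpha]$, all these clades carry $\alpha$ after a bounded number of rounds.

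It remains to place a landmark. If $|D|\le2$, a leaf is within $g$ of $r_D$. Otherwise $D$ has a child $D_1$ that is not a leaf. Take the long clades found above in the two children of $D_1$ and in the other child of $D$. Their roots are within $3g'$ of one another, so their probes have correlations at least $\alpha^2e^{-3g'}>\alpha^2/3$. Their bipartitions are listed, so Step 4 creates a landmark at $r_{D_1}$. This proves $S_{j+1}$.

After $O(\log n)$ rounds, $S_j$ holds with $2^j\ge n$. In the next round $X$ is a single piece, and the listed bipartitions define $T^\circ$. The candidates of that round satisfy (b), by \eqref{phi} and $\varphi(\alpha)>\alpha$.
\end{proof}

\subsection{Reducing the problem to few quartets}

Let $\omega$ be a vertex of $T^\circ$ of degree at least four. The leaf sets $B_1,B_2,\dots$ of the components of $T^\circ-\omega$ are clades of $T$, which we call the \emph{branches} at $\omega$. Let $u_i$ be the end of the stem of $B_i$ other than its root. Let $T_\omega$ be the binary tree that $T$ induces on the branches. We give its pendant edges length zero, so that the distance between $B_i$ and $B_j$ is $d(u_i,u_j)$. Four branches at one vertex form a \emph{close quartet} if their pairwise distances are at most $28\ell$.

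For each branch $B_i$, take the pair of probes from Proposition~\ref{coarse}(b) with the largest measured correlation across $B_i\,|\,X\setminus B_i$. Let $Y_i$ be the one in $B_i$. As in the proof above, its strength at $r_{B_i}$ is at least $\alpha-O(\eta)$.

The next result combines the search method of \cite{PT,KLW}, which was also used in \cite{GS}, with local insertion as in \cite{KZZ,GMS}.

\begin{proposition}\label{few}
If the measurements are accurate, then $T$ can be computed in polynomial time from the output of Proposition~\ref{coarse} by asking for the topologies of $O(n\log n)$ close quartets. Each question depends only on that output and on earlier answers.
\end{proposition}

\begin{proof}
Fix $\omega$. From any vertex of $T_\omega$, in any direction, some branch lies within distance $\ell$. It is found by moving repeatedly to the side with fewer branches.

Write $\rho_{ij}=\rho(Y_i,Y_j)$ and $\kappa_i=\kappa(Y_i,u_i)$. For distinct $i,j,l$, the ratio $\rho_{ij}\rho_{il}/\rho_{jl}$ is the squared strength of $Y_i$ at the vertex where the three branches meet. It is at most $\kappa_i^2$. It equals $\kappa_i^2$ when $B_j$ and $B_l$ are nearest branches in the two other directions from $u_i$, and then $\rho_{jl}\ge\alpha^2/3$. Maximising the measured ratio over pairs with measured $\rho_{jl}\ge\beta$ thus gives $\kappa_i$ to within $O(\eta)$. Since $\rho_{ij}=\kappa_i\kappa_je^{-d(u_i,u_j)}$, we obtain all distances up to 1 with error $O(\eta)=o(\ell)$, and we can recognise the larger ones as large.

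Join two branches if their estimated distance is at most $3\ell$. Joined branches are within $4\ell$ of each other. The graph is connected, because adjacent vertices of $T_\omega$ have branches within $2\ell+\lambda$ of each other. Insert the branches one at a time, so that the inserted set $I$ stays connected in this graph. Suppose that the tree induced on $I$ is known, where $|I|\ge3$, and let $B$ be the next branch.

The point where $B$ attaches to this tree is within $4\ell$ of $B$, and lies on some edge $e$ of the tree. Since $I$ is connected, $e$ separates a joined pair, and so it has length at most $4\ell$. For the same reason, in each direction from an end of $e$ there is a member of $I$ within $4\ell$ of that end. All these members are within $12\ell$ of $B$. Let $I'$ consist of the members of $I$ at estimated distance at most $13\ell$ from $B$. Then $e$ is also an edge of the tree induced on $I'$, and it is enough to locate $B$ in that tree.

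A quartet made of $B$ and one member of $I'$ from each direction at a vertex tells us in which direction $B$ attaches. By asking at a centroid of the subtree of edges that remain possible, we find $e$ with $O(\log n)$ questions. All these quartets are close. Finally, there are $O(n)$ branches over all $\omega$.
\end{proof}

\subsection{Attaining the radius}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Here $g<g^*$. Fix $\alpha$ as in Proposition~\ref{coarse}, and put $b=\alpha^2/2$. Since $\mu_h^b\to\mu$, we can fix $h$ and $\varepsilon>0$ with
\begin{equation}\label{choice}
(1-2\varepsilon)J(\mu_h^b)/8>s^2 .
\end{equation}
Run Proposition~\ref{coarse} on at most $\varepsilon k$ sites, which is possible for large $n$ because $k\ge(\log n)^5$. Use another $\varepsilon k$ sites for calibration, and keep the rest for testing. Let $\nu$ be the law of $e^{-28\ell}Z$, where $Z$ has law $\mu_h^b$. It has finite support, and $J(\nu)\to J(\mu_h^b)$. We shall turn the data in each branch of a close quartet into a nearly exact copy of $W_\nu$.

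\smallskip\noindent\emph{Bits.}
Divide each probe $Y$ in Proposition~\ref{coarse}(b) by its measured norm. At each site, form a random sign whose conditional mean is $2\alpha Y$ truncated to $[-1,1]$. Call these signs, and also the leaf states, \emph{bits}. Truncation changes a number $y$ by at most $y^2/4$. So if $Y$ has strength at least $\alpha$ at $r_A$, its bit has correlation at least $2\alpha^2-\alpha^2-O(\eta)\ge b$ with $\xi_{r_A}$.

\smallskip\noindent\emph{The channel $W_\nu$ can be simulated.}
One observation \emph{simulates} another if the second can be obtained from the first by a randomised map that does not use the input. We claim the following for each clade $A$ and each $j\ge1$. Some tuple of at most $2^{j-1}$ bits supported in $A$, viewed as an observation of $\xi_{r_A}$, simulates the observation of the \emph{root} of the planted tree of depth $j$ with leaf correlation $b$.

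For $j=1$, take one bit and add noise to bring its correlation down to $b$. If $A$ is a leaf, its state simulates every observation of itself. Otherwise, take the tuples for the two children of $A$ and depth $j-1$. They are independent given $\xi_{r_A}$. Changing all simulated signs of one child together, with a suitable probability, has exactly the effect of lengthening its stem to $g$. This proves the claim.

Now take a close quartet. For each of its branches $B_i$, pick two others, $B_j$ and $B_l$, and let $q$ be the vertex where these three meet. Then $d(q,r_{B_i})\le g+28\ell$. Lengthening this path in the same way, we see that some tuple of at most $2^{h-1}$ bits in $B_i$, as an observation of $\xi_q$, simulates $W_\nu$ exactly.

\smallskip\noindent\emph{The simulation can be learned.}
For any tuple $V$ of bits supported in $B_i$ and any value $a$, the Markov property gives
\[
\PP(V=a\mid\xi_q=\pm1)=\PP(V=a)\pm\frac{\EE[Y_j\mathbf 1_{V=a}]}{\EE[Y_j\xi_q]},
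\qquad
\EE[Y_j\xi_q]^2=\frac{\EE[Y_iY_j]\,\EE[Y_jY_l]}{\EE[Y_iY_l]}.
\]
The denominators are bounded away from zero, and there are polynomially many quartets and tuples. So, with probability $1-o(1)$, the calibration sites give all these conditional probabilities with error $O(\sqrt{\log n/(\varepsilon k)})=O(f)$.

Choose the tuple and the randomised map that bring the estimated channel closest to $W_\nu$ in $\ell_1$ distance. For each tuple this is a linear program of constant size. Let $Z_i$ be the output. Because an exact simulation exists, the true channel from $\xi_q$ to $Z_i$ is within $O(f)$ of $W_\nu$.

\smallskip\noindent\emph{Testing.}
Let $p$ and $p'$ be the two interior vertices of the quartet, and let $t=d(p,p')$. Then $f\le t\le28\ell$. Each vertex $q$ above is $p$ or $p'$, and these have different states with probability at most $t/2$. So the channel to $Z_i$ from the vertex where $B_i$ actually attaches is within $O(t)$ of $W_\nu$. We use independent auxiliary randomness for different branches and sites. Then Lemma~\ref{four} applies to the test sites, conditionally on the other sites. Since $kf^2=s^{-2}\log n$, inequality \eqref{choice} shows that the weighted four-point rule errs with probability at most $n^{-1-\gamma}$, for some fixed $\gamma>0$.

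Answer the questions of Proposition~\ref{few} with this rule. Consider the $O(n\log n)$ questions that would be asked if all answers were correct. This list does not depend on the test sites. With probability $1-O(n^{-\gamma}\log n)$ the rule is correct on the whole list. In that case the algorithm asks exactly these questions and returns $T$.
\end{proof}

\subsection{No method does better}\label{prongs}

We use a deep version of the `pronged' trees of \cite{GS}. A \emph{prong} consists of four planted trees of depth $h$, numbered 1 to 4, whose tops are joined by an edge of length $f$ in one of the topologies $12|34$ and $13|24$. Take a caterpillar with all edges of length $g$, and replace $N=\lfloor n/2^{h+2}\rfloor$ of its pendant edges by prongs. The $i$th prong is attached by identifying one leaf $a_i$ of its first planted tree with the spine vertex. Choose the size of the caterpillar so that there are $n$ leaves in total. For large $n$, this gives $2^N$ distinct trees in $\cT_n(s)$, indexed by $\mathbf t\in\{\pm1\}^N$.

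The \emph{pattern} of the $i$th prong at a site is the list of products $\xi_x\xi_{a_i}$ over its leaves $x$. It depends only on the state changes inside that prong. Hence the patterns are independent of each other and of the states on the caterpillar, and together with those states they determine the data.

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Fix $h$ so that $J_h:=J(\mu_h^1)<8s^2$, and choose $\mathbf t$ uniformly. Reveal all patterns and all states on the caterpillar, which can only help. The problem then separates into $N$ independent tests between two laws $P$ and $Q$ for a pattern, each test having $k$ samples. The best success probability is $(1-\pi)^N$, where $\pi=\frac12\sum\min(P^{\otimes k},Q^{\otimes k})$.

Let $H=\sum\sqrt{PQ}$. By \eqref{dens} and \eqref{diff},
\[
\log(P/Q)=O(f),\qquad H=1-\tfrac12\sum(\sqrt P-\sqrt Q)^2=1-(1+O(f))f^2J_h/8 .
\]
Let $U$ be the sum of $\log(P/Q)$ over $k$ independent samples from the law $\sqrt{PQ}/H$. Exchanging planted trees 2 and 3 exchanges $P$ and $Q$. So $U$ has mean zero, and its variance is $O(kf^2)=O(\log n)$. Jensen's inequality now gives
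\[
\pi=\tfrac12H^k\,\EE e^{-|U|/2}\ge\tfrac12H^ke^{-O(\sqrt{\log n})}=n^{-J_h/(8s^2)+o(1)} .
\]
Thus $N\pi\to\infty$, and the average success probability over the $2^N$ trees tends to $0$.
\end{proof}

\section{Distance-based methods}

For $g<g^*$, put
\[
v=\frac{2(1-\theta^2)}{2\theta^2-1},\qquad
r_D(g)=\frac1{\sqrt2\,v}=\frac{2\theta^2-1}{2\sqrt2\,(1-\theta^2)} .
\]

\begin{theorem}\label{dist}
Let $g<g^*$ and $s\ne r_D(g)$. There is a function $k_0(n)$ such that the following hold whenever $k\ge k_0(n)$, both for sequence data and in the GLS errors model.
\begin{enumerate}
\item[(i)] If $s<r_D(g)$, there is an $s$-safe distance-based method that runs in polynomial time. For sequence data, $k\ge n^9$ is enough.
\item[(ii)] If $s>r_D(g)$, then for every distance-based method the smallest success probability over $\cT_n(s)$ tends to $0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
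We begin with sequence data. A distance-based method cannot split the sites, so we use random rounding instead, as in \cite{ILPS}. Round the entries of $\hat C$ to a grid of mesh $n^{-2}$ with a uniform random offset. The result differs from the rounding of $C$ with probability at most $n^4k^{-1/2}=o(1)$. We may therefore analyse the method as if it used the rounding of $C$, which is independent of the data.

The coefficient vector $y$ of any probe satisfies $\|y\|_1^2\le n\|y\|_2^2\le n\|Y\|^2$. So the rounded matrix gives accurate measurements of all probes at once. Use it to run Propositions~\ref{coarse} and~\ref{few}, with $\alpha$ close to $\sqrt{2-\theta^{-2}}$.

For a close quartet, let $\hat E_{ij}$ be the average of $Y_iY_j$ over the sites. This is a linear function of the unrounded matrix $\hat C$. Select the topology $ij|lm$ that maximises $\hat E_{ij}\hat E_{lm}$. This is the four-point rule for exponentially averaged distances \cite{Roch}.

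Suppose that the true topology is $12|34$, with interior path length $t\in[f,28\ell]$. The rule is unchanged if the probes are rescaled. So we may replace $Y_i$ by the multiple $M_i$ whose conditional mean equals the state at the vertex where $B_i$ attaches. The squared strength of $M_i$ at that vertex is at least $\alpha^2\theta^2-o(1)$, and $\alpha^2\theta^2$ is close to $2\theta^2-1=1/(1+v)$. Hence, given any $v'>v$, we can choose $\alpha$ so that the conditional variance of each $M_i$ is at most $v'$.

With probability $1-O(n^{-2})$, every $\hat E_{ij}$ for this quartet is $1+O(t)$. In that case
\[
\hat E_{12}\hat E_{34}-\hat E_{13}\hat E_{24}=\bar G+O(t^2),
\]
where $\bar G$ is the average over the sites of
\[
G=(M_1-M_4)(M_2-M_3).
\]
We have $\EE G=2(1-e^{-t})$. When the two interior states agree, the two factors of $G$ are independent and centred, so $\EE G^2\le4v'^2+O(t)$. Bernstein's inequality for sub-exponential variables bounds the error probability of the rule by
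\[
2\exp\{-(1-o(1))kt^2/(2v'^2)\}+O(n^{-2}).
\]
This is $O(n^{-1-\gamma})$ for some $\gamma>0$ if $2s^2v'^2<1$. We finish with the same union bound as in Theorem~\ref{main}(i).

In the GLS errors model, $\hat C_{xy}-C_{xy}$ equals $-C_{xy}\epsilon_{xy}$ plus a remainder. By \eqref{cov}, the first term is normal with exactly the covariance that $\hat C$ has for sequence data, so it obeys the same tail bounds. For fixed $n$, the remainder is of order $1/k$ in probability, uniformly over the trees. It is negligible compared with $f\ge k^{-1/2}/s$ once $k_0(n)$ is large enough.
\end{proof}

\begin{proof}[Proof of (ii)]
We use the pronged trees of Section~\ref{prongs}. Let $\EE_0$ and $\Var_0$ refer to the model in which all edges of length $f$ are contracted. Call a linear combination of $1$ and the products $\xi_x\xi_y$ a \emph{quadratic}.

\smallskip\noindent\emph{One prong.}
Let $M_j$ be $\theta^{-h}$ times the average leaf state of the $j$th planted tree. Given the state at the top, $M_j$ has that state as its mean. Its conditional variance $v_h$ satisfies
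\[
v_1=\theta^{-2}-1,\qquad 1+v_{h+1}=\theta^{-2}(1+v_h/2),
\]
so $v_h$ increases to $v$. Put $G_h=(M_1-M_4)(M_2-M_3)$, and let $F$ be as in \eqref{LF}.

The orthogonal projection of $F$ onto the quadratics in the leaves of the prong inherits the symmetries of $F$. It is invariant under the automorphisms of each planted tree, so its terms that involve two different planted trees are multiples of the products $M_jM_l$. It also changes sign when planted trees 1 and 4 are exchanged, and when 2 and 3 are exchanged. This removes all terms within a single planted tree, as well as the constant, $M_1M_4$ and $M_2M_3$. What is left is a multiple of $G_h$.

We have $\EE_0G_h^2=4v_h^2$. The means of $G_h$ under the two topologies are $\pm2(1-e^{-f})$, so \eqref{dens} and \eqref{diff} give $\EE_0G_hF=4$. The projection of $F$ is therefore $G_h/v_h^2$, and for every quadratic $R$ in the leaves of the prong,
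\begin{equation}\label{proj}
(\EE_0RF)^2\le4v_h^{-2}\Var_0R .
\end{equation}

\smallskip\noindent\emph{All prongs.}
Fix $h$ with $2s^2v_h^2>1$. Let $\Phi=(\xi_x\xi_y)_{x<y}$, with $x,y\in X$, and let $\Sigma$ be its covariance matrix in the contracted model. This matrix is non-singular, because all leaf configurations have positive probability. By \eqref{dens} and \eqref{diff}, for fixed $n$ and $f\to0$,
\[
\EE_{\mathbf t}\Phi=\EE_0\Phi+f\Big(m_0+\sum_{i=1}^Nt_im_i\Big)+O_n(f^2),\qquad m_i=\tfrac12\EE_0[\Phi F_i]\quad(1\le i\le N).
\]
Here $F_i$ is the function $F$ for the $i$th prong, and $m_0$ does not depend on $\mathbf t$.

For a vector $a$, let $R_i$ be the conditional mean of $a\cdot\Phi$ given the pattern of the $i$th prong. Then $R_i$ is a quadratic in the leaves of that prong, including $a_i$. Indeed, for $x$ inside and $y$ outside the prong we have $\xi_x\xi_y=(\xi_x\xi_{a_i})(\xi_{a_i}\xi_y)$, and the second factor is independent of the pattern. Since the patterns are independent, \eqref{proj} gives
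\[
\sum_i(a\cdot m_i)^2\le v_h^{-2}\sum_i\Var_0R_i\le v_h^{-2}\,a^{\sf T}\Sigma a .
\]
So the matrix $A$ with columns $v_h\Sigma^{-1/2}m_i$ has operator norm at most 1.

\smallskip\noindent\emph{The limit of long sequences.}
Keep $n$ fixed and let $k\to\infty$, so that $f\sqrt k=s^{-1}\sqrt{\log n}$ is constant. The vector $k\hat C$ is a sum of independent lattice vectors. Their laws have a fixed finite support, with probabilities bounded away from zero. The lattice local limit theorem \cite[Section 22]{BR}, whose proof is uniform over such laws, shows that the point probabilities of $k\hat C$ agree with the rescaled normal density up to an error that tends to $0$ in $\ell_1$.

Consequently, for uniform $\mathbf t$, the best success probability converges to that of the problem in which we observe
\begin{equation}\label{limit}
\zeta A\mathbf t+\mathcal N(0,I),\qquad\zeta=\frac{\sqrt{\log n}}{s\,v_h}.
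\end{equation}
The GLS errors model has the same limit, because its rescaled means and covariances converge to the same values. Choose $k_0(n)$ so that the success probabilities are within $1/n$ of the limit for all $k\ge k_0(n)$.

The observation \eqref{limit} can be produced from $\zeta\mathbf t+\mathcal N(0,I)$ by applying $A$ and adding independent noise with covariance $I-AA^{\sf T}$. So the success probability in \eqref{limit} is at most $(1-\pi)^N$, where
\[
\pi=\PP(\mathcal N(0,1)>\zeta)=n^{-1/(2s^2v_h^2)+o(1)}.
\]
By the choice of $h$, this bound tends to $0$.
\end{proof}

The ratio of the sequence lengths required in Theorems~\ref{dist} and~\ref{main} is $r(g)^2/r_D(g)^2=v^2J/4$. The following result is proved in the Appendix.

\begin{proposition}\label{compare}
For $0<g<g^*$ we have $v^2J/4>1$. This ratio tends to $4$ as $g\to0$, and to $1$ as $g\to g^*$.
\end{proposition}

\section{Discussion}

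With errors that come from sequences, the optimal stochastic safety radius depends on the longest edges as well as the shortest. It decreases to zero, linearly in $2\theta^2-1$, at the Kesten--Stigum bound. Below that bound, the hardest trees are those with many short edges that are each surrounded by four deep subtrees. Not knowing the rest of the tree, or any of its edge lengths, costs nothing to first order. The algorithm of Theorem~\ref{main} has none of this information, while the upper bound applies to methods that have all of it.

The results also put a number on what is lost by passing to distances. On long sequences, no distance-based method improves on the worst-case constant of the four-point rule with suitably averaged distances. When all edges are short, that rule needs about four times as many sites as the best use of the alignment. Some condition on $k$ is to be expected in Theorem~\ref{dist}(ii), because the Gram matrix of a few sign vectors can determine the vectors themselves \cite{KT}. Our proof does not give an explicit $k_0(n)$ for that part.

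Several questions remain. The condition $k\ge(\log n)^5$ is used in Theorem~\ref{main}(i) to pay for the first stage. We do not know the constant when $\wm$ is fixed and $k$ is of order $\log n$, where rearrangements other than those around a single edge may matter. The degree of the polynomial running time in Theorem~\ref{main}(i) grows as $s$ approaches $r(g)$, and it would be useful to know whether ordinary maximum likelihood attains the same radius. Finally, an extension to models with more states would need a substitute for the uniqueness theorem of \cite{YP}, which can fail for large alphabets.

\section{Appendix: Proof of Proposition~\ref{compare}}

\noindent\emph{Strict inequality.}
The projection found in the proof of Theorem~\ref{dist}(ii) gives
\[
J(\mu_h^1)-4/v_h^2=\EE_0(F-G_h/v_h^2)^2 .
\]
Let $K$ be a bound for $|F|$ that does not depend on $h$. For $j\le h$, the conditional mean of $G_h$ given the states down to depth $j$ is $G_j$. By Jensen's inequality and $v_h\le v$, the right side is at least $\EE_0(|G_j|/v^2-K)_+^2$. This does not depend on $h$, and it is positive for large $j$ because $\max|G_j|=4\theta^{-2j}$. Letting $h\to\infty$ gives $J>4/v^2$.

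In the rest of the proof, $Z,Z_1,\dots,Z_4$ are independent with law $\mu$. The posterior mean is at least as good as the linear estimate, so $\EE Z^2\ge1/(1+v)=2\theta^2-1$.

\medskip\noindent\emph{The limit $g\to0$.}
Put $p=(1-\theta)/2$ and $e_i=(1-|Z_i|)/2$. Then $p\le e_i\le1/2$, and the bound on $\EE Z^2$ gives $\EE e_i=O(p)$. Under the measure in \eqref{rec}, the signs of $Z_1$ and $Z_2$ differ with probability $O(p)$. When they agree, the value of $e$ for the output lies between $p$ and $p+4e_1e_2$. Since $\mu$ is a fixed point, $e_i/p\to1$ in probability.

The four signs may be taken uniform and independent of the $e_i$. Unless exactly two are positive, $L\ge p$, so such sign patterns contribute $O(1/p)$ to $J$. If exactly two are positive, then $L\ge4p^2$, and $L/p^2\to16$ in probability. The numerator $(Z_1-Z_4)^2(Z_2-Z_3)^2$ tends to 16 for four of these six patterns and to 0 for the other two. Bounded convergence gives $p^2J\to4/16$. As $v\sim8p$, we obtain $v^2J/4\to4$.

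\medskip\noindent\emph{The limit $g\to g^*$.}
Put $x=\EE Z^2>0$ and $y=\EE Z^4\le x$. The second moment of $\mu_h^1$ is continuous in $g$ and decreases to $x$ as $h$ grows. Its limit is $0$ at $g^*$, so $x\to0$ as $g\to g^*$. By \eqref{rec},
\[
y=\theta^4\,\EE\frac{(Z_1+Z_2)^4}{(1+Z_1Z_2)^3}=2\theta^4y+O(x^2),\qquad
x=\theta^2\,\EE\frac{(Z_1+Z_2)^2}{1+Z_1Z_2}=\theta^2\big(2x-2x^2+O(xy)\big).
\]
Here we expanded the denominators to first order in $Z_1Z_2$ and used the symmetry of $\mu$. Since $2\theta^4\to1/2$, the first equation gives $y=O(x^2)$. The second then gives $x\sim2\theta^2-1\sim1/v$.

Finally, $(Z_1-Z_4)(Z_2-Z_3)$ has second moment $4x^2$ and fourth moment $O(x^4)$, while $\EE(1/L-1)^2=O(x^2)$. The Cauchy--Schwarz inequality gives $J=4x^2+O(x^3)$, and so $v^2J/4\to1$. \hfill$\Box$

\end{document}
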